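# Limit distributions of partially shape-constrained least squares estimators in function-on-scalar and varying-coefficient regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression models for longitudinal outcomes, different coefficient functions may have different shapes on different sub-domains. We determine the joint pointwise limit distribution of the least squares estimator under such constraints. Near the point of interest, each coefficient may be unconstrained, monotone, convex, or convex of any higher order. A coefficient constrained through its $k$th derivative converges at the rate $n^{-k/(2k+1)}$ when that derivative is nonzero, even if other coefficients converge more slowly. The interaction between coefficients is hierarchical. Those of higher order act as if they were known, and those of lower order act as if they were unconstrained. Those of equal order remain coupled through a vector obstacle problem driven by Brownian motion, for which we prove existence and uniqueness. For monotone coefficients, we also obtain confidence intervals that require no nuisance estimates, and a necessary and sufficient condition on the covariates for consistency without an a priori bound.

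## 1 Introduction

Function-on-scalar regression (FoSR) describes how the effects of covariates on a longitudinal outcome change over time. If subject $i$ is observed at times $T_{i1},\dots,T_{iL_i}\in[0,1]$, the model is
$$Y_{i\ell}=X_{i\ell}^\top\beta(T_{i\ell})+\varepsilon_{i\ell},\qquad \beta=(\beta_1,\dots,\beta_p)^\top, \tag{1.1}$$
with $X_{i\ell}=X_i$. We also allow covariates that change between visits, so that (1.1) includes the concurrent and varying-coefficient models [9].

Han, Park and Kim [8] observed that prior knowledge about $\beta$ is usually partial. In a clinical trial, for instance, the baseline may be convex while the treatment effect is monotone only in the first weeks. They allowed each coefficient its own shape on its own sub-domain, extending globally constrained methods such as [4]. They showed that constrained kernel and spline estimators retain the unconstrained rates, and relied on the bootstrap for inference. These rates leave two questions open. What is the distribution of a fit regularized by the shapes themselves? And what does a constraint on one coefficient contribute to the estimation of another?

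For a single function, the first question has classical answers. Isotonic regression has Chernoff's limit law [3, 16], and convex regression is governed by the invelope of integrated Brownian motion [5, 6]. Balabdaoui and Wellner [2] treated $k$-monotone densities for $k\ge3$, subject to a conjecture on Hermite interpolation. In additive isotonic models, the components asymptotically decouple [12, 14]. Luo and Wu [11] gave inference for monotone time-varying coefficients by rearranging a kernel estimator.

In (1.1), all coefficients share one argument and need not decouple. Even the monotone case is a multivariate isotonic regression [15], for which the usual max–min formula is unavailable. The closest limit theory is that of Groeneboom, Maathuis and Wellner [7] for current status data with competing risks. There, monotone functions interact through a positive diagonal matrix plus a positive constant matrix.

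This article answers both questions for arbitrary positive definite design matrices and arbitrary mixtures of orders. The main tool is a deterministic local estimate, inspired by energy methods for free boundary problems [1] and by decay arguments in elliptic regularity theory. It needs neither a comparison principle nor a bound on the gaps between knots. In particular, no interpolation conjecture is required for $k\ge3$.

Section 2 presents the estimator and the results. Section 3 applies them to two designs, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2 Methodology

### 2.1 Problem setup

A function on an open interval is *1-convex* if it is nondecreasing and right-continuous. For $k\ge2$, it is *$k$-convex* if its $(k-2)$th derivative is convex. In both cases its $k$th distributional derivative is a nonnegative measure. Derivatives of order $k-1$ are taken right-continuous.

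Each coefficient is assigned a finite, possibly empty, family of disjoint open sub-intervals of $[0,1]$. On each of them, either $\beta_j$ or $-\beta_j$ is specified to be $k$-convex. The sign and the order may depend on the interval.

Fix $t_0\in(0,1)$ that is not an endpoint of any of these intervals. Let $k_j$ be the order assigned to $\beta_j$ at $t_0$, with $k_j=0$ if there is no constraint there. By changing the signs of covariates, we may assume that all constraints at $t_0$ have positive sign. The subscripts $(k)$, $(<k)$ and $(>k)$ select the coordinates with $k_j=k$, $k_j<k$ and $k_j>k$.

### 2.2 Estimation: Partially shape-constrained least squares

Divide $[0,1]$ into cells of length $h=1/\lceil\sqrt n\rceil$, and fix $B<\infty$. Let $\hat\beta$ be any measurable minimizer of
$$\mathcal L_n(b)=\frac1n\sum_{i=1}^n\frac1{L_i}\sum_{\ell=1}^{L_i}\{Y_{i\ell}-X_{i\ell}^\top b(T_{i\ell})\}^2 \tag{2.1}$$
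over functions $b$ such that each $b_j$ has its assigned shapes, satisfies $|b_j|\le B$, and is constant on the unconstrained part of each cell. A minimizer exists by Helly's selection theorem. The cells only keep unconstrained coefficients from interpolating the data. No smoothing is applied where a shape is specified.

We use the following conditions, dropping the subject index.

- **(C1)** Subjects are i.i.d., and $L\ge1$ and the covariates are bounded. The times are i.i.d., independent of $L$, with a continuous positive density $\pi$. The matrix
$$\Sigma(t)=\sum_\ell \mathrm E\big[1\{\ell\le L\}L^{-1}X_\ell X_\ell^\top\mid T_\ell=t\big]$$
is continuous and positive definite on $[0,1]$, and has $\max_jk_j$ continuous derivatives near $t_0$.
- **(C2)** Given $L$, the times and the covariates, the errors have mean zero and bounded moments of each order. The matrix
$$\Gamma(t)=\sum_\ell \mathrm E\big[1\{\ell\le L\}L^{-2}X_\ell X_\ell^\top\varepsilon_\ell^2\mid T_\ell=t\big]$$
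is continuous and positive definite at $t_0$.
- **(C3)** The true $\beta$ is Lipschitz, has the assigned shapes, and satisfies $\max_j\|\beta_j\|_\infty<B$. If $k_j\ge1$, then $\beta_j$ is $C^{k_j}$ near $t_0$ and $a_j:=\beta_j^{(k_j)}(t_0)>0$.

The dependence between errors within a subject is otherwise arbitrary.

We first describe the limit. Let $k\ge1$, let $S$ and $\Omega$ be positive definite $d\times d$ matrices, and let $a\in(0,\infty)^d$. Let $W$ be a two-sided Brownian motion with covariance $\Omega$. Put $f(t)=at^k/k!$, and let $N$ be $(-1)^{k+1}$ times the $(k-1)$-fold primitive of $W$. Consider pairs of $\mathbb R^d$-valued functions $(g,\Lambda)$ such that $\Lambda-N$ is continuous and
$$\begin{gathered} g_j\text{ is $k$-convex},\qquad \Lambda_j\ge0,\qquad \int\Lambda_j\,d\mu_j=0\quad(j=1,\dots,d),\\ (\Lambda-N)^{(k)}=(-1)^kS(g-f),\end{gathered} \tag{2.2}$$
where $\mu_j=g_j^{(k)}$. Define
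$$\mathcal E(r)=r^{-2k-1}\int_{-r}^r\big(|g-f|^2+|\Lambda|\big)\,dt .$$

**Proposition 2.2.1.** *Almost surely, (2.2) has exactly one solution on $\mathbb R$ with $\mathcal E(r)\to0$ as $r\to\infty$. It is a measurable function of $W$, and $(g-f,\Lambda)$ is stationary. Each $g_j(0)$ has a continuous distribution function. If $k$ is odd, $g(0)$ and $-g(0)$ have the same law.*

Write $\mathbb G_k[S,\Omega,a]$ for this process $g$. To identify its parameters in (1.1), regress the covariates of order $k$ on those of lower order:
$$D_k(t)=\Sigma_{(k),(<k)}(t)\,\Sigma_{(<k),(<k)}(t)^{-1},\qquad H_k(t)x=x_{(k)}-D_k(t)x_{(<k)}.$$
Terms with empty blocks are omitted. Set
$$S_k(t)=\pi(t)\,(H_k\Sigma H_k^\top)(t),\qquad \Omega_k=\pi(t_0)\,(H_k\Gamma H_k^\top)(t_0).$$

**Theorem 2.2.2.** *Suppose (C1)–(C3) hold. Jointly over all orders $k\ge1$ present at $t_0$ and all $0\le i<k$,*
$$n^{(k-i)/(2k+1)}\Big\{\hat\beta_{(k)}^{(i)}(t_0)-\beta_{(k)}^{(i)}(t_0)\Big\}\ \xrightarrow{d}\ \mathbb G_k\big[S_k(t_0),\Omega_k,a_{(k)}\big]^{(i)}(0).$$
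*The limit processes for different orders are independent. So are those at finitely many distinct points satisfying the conditions. Moreover, on a fixed neighborhood of $t_0$,*
$$\sup_t|\hat\beta_{(k)}(t)-\beta_{(k)}(t)|=O_P\big(n^{-k/(2k+1)+\epsilon}\big)\quad\text{for every }\epsilon>0.$$

*Remark 1.* The limit for order $k$ does not involve $X_{(>k)}$. It is the same as if the higher-order coefficients were known. It is also unchanged if the constraints on the lower-order coefficients are dropped. Thus a convex coefficient keeps the rate $n^{-2/5}$ alongside correlated monotone coefficients that converge at the rate $n^{-1/3}$.

*Remark 2.* For $d=k=1$, $g$ is the slope of the greatest convex minorant of $W(t)/S+at^2/2$. Hence $g(0)$ is distributed as $(4a\Omega/S^2)^{1/3}$ times Chernoff's variable. For $d=1$ and $k=2$, (2.2) gives the invelope relations of [5]. The system in [7] has $k=1$ and $S=\mathrm{diag}(s_1,\dots,s_d)+s_0\mathbf 1\mathbf 1^\top$.

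Within one order, the oracle property of additive isotonic regression generally fails. Let $k_j=k\ge1$, and let $\hat\beta_j^{\rm or}$ be computed from (2.1) with the other coefficients of order $k$ fixed at their true values.

**Proposition 2.2.3.** *Under (C1)–(C3), $\hat\beta_j(t_0)-\hat\beta^{\rm or}_j(t_0)=o_P(n^{-k/(2k+1)})$ if and only if all off-diagonal entries in row $j$ of $S_k(t_0)$ vanish.*

### 2.3 Estimation: Monotone coefficients without a bound

Although $B$ does not appear in the limit, it cannot always be removed. Consider FoSR with $X$ independent of the times. Suppose that all coefficients are constrained to be nondecreasing on $(0,1)$, after the sign changes above, and take $B=\infty$. A minimizer still exists, since the attainable fitted values form a polyhedral cone. Consider the condition

- **(C4)** For every nonempty $P\subset\{1,\dots,p\}$, with positive probability the sub-vector $X_P$ is nonzero and all its nonzero entries have the same sign.

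**Theorem 2.3.1.** *Suppose (C1)–(C3) hold in this setting.*

1. *If (C4) holds, the conclusions of Theorem 2.2.2 hold with $B=\infty$.*
2. *If (C4) fails for a set $P$, then almost surely every minimizer interpolates all observations of all subjects with $X_{i,P}\ne0$. No sequence of minimizers is uniformly consistent on any neighborhood of $t_0$.*

### 2.4 Confidence intervals

The limit law involves several unknown quantities. For odd orders, its symmetry allows us to avoid estimating them by using the convex hull method of Kuchibhotla, Balakrishnan and Wasserman [10].

**Corollary 2.4.1.** *Suppose (C1)–(C3) hold and $k_j$ is odd. Split the subjects into a fixed number $M$ of groups of nearly equal size, and compute $\hat\beta_j(t_0)$ in each. The interval between the smallest and largest estimates has length $O_P(n^{-k_j/(2k_j+1)})$. It covers $\beta_j(t_0)$ with probability tending to $1-2^{1-M}$.*

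Six groups give asymptotic coverage of about 96.9%. For any order, the known rate and the continuous limit law also justify subsampling of subjects [13].

## 3 Applications

### 3.1 Application 1: A two-arm trial

Let $X=(1,G)^\top$, where $G$ indicates treatment and $P(G=1)=\theta\in(0,1)$. Take a fixed $L$, times independent of $G$, errors of constant conditional variance $\sigma^2$, and a monotone treatment effect with absolute slope $a$ at $t_0$.

If the baseline is unconstrained or convex, the limit for the treatment effect is Chernoff's variable multiplied by
$$\Big\{\frac{4a\sigma^2}{L\pi(t_0)s}\Big\}^{1/3}.$$
Here $s=\theta(1-\theta)$ for an unconstrained baseline, and $s=\theta$ for a convex baseline satisfying (C3). Imposing convexity is therefore equivalent to multiplying the sample size by $1/(1-\theta)$. At the allocation $\theta=329/437$ of the schizophrenia study in [8], this factor is about four, under our assumption of continuously distributed visit times.

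If both coefficients are monotone, the limit is a coupled two-dimensional process. Condition (C4) holds for every choice of directions.

### 3.2 Application 2: A positive continuous covariate

Let $X=(1,\mathrm{Age})^\top$, with an increasing intercept and a decreasing age effect. After the sign change, the covariate is $(1,-\mathrm{Age})^\top$, whose entries always have opposite signs. The model is identified, yet least squares with $B=\infty$ interpolates the whole dataset. Any valid finite bound restores the cube-root limit of Theorem 2.2.2.

## 4 Discussion

The results show that the value of a constraint on a nuisance coefficient is determined by its order relative to that of the target. Positive definiteness of the design matrix suffices, with no restriction on the signs or sizes of the correlations.

Our analysis excludes endpoints of the constrained intervals. It also excludes points where a constrained derivative vanishes, such as points on a plateau, because strict positivity is used in Lemma A.1. The distribution theory is pointwise and does not give the null distribution of the integrated test statistic in [8].

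# Supplementary Material

Write $\|\phi\|_{BV(I)}=\sup_I|\phi|+\mathrm{TV}_I(\phi)$. We use two elementary facts.

**(F1)** For a signed measure $\Xi$, summation by parts gives $|\int_I\phi\,d\Xi|\lesssim\|\phi\|_{BV(I)}\sup_{I'\subset I}|\Xi(I')|$, where $I'$ ranges over intervals.

**(F2)** A $k$-convex function has at most $k$ monotone pieces. Its $L^2$ norm controls, on compact sub-intervals, its derivatives of order below $k$ and the mass of its $k$th derivative. This follows by testing the $k$th derivative against a smooth cutoff.

By Helly's theorem, $L^2$-bounded families of such functions are therefore relatively compact in $L^2_{\rm loc}$. Convergence in $L^2_{\rm loc}$ implies vague convergence of the $k$th derivatives. Each lower derivative converges at the continuity points of its limit, and locally uniformly if that limit is continuous.

## A. A local estimate

In this section, (2.2) is posed on an interval with more general data. The matrix $S=S(t)$ is symmetric with eigenvalues in $[1/A,A]$. The function $f\in W^{k,\infty}$ satisfies $1/A\le f_j^{(k)}\le A$, and $N$ is bounded and Borel. Adding a polynomial of degree below $k$ to $N$ does not change (2.2). Put
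$$m(r)=r^{-2k}\sup_{|t|\le r}|N(t)|.$$

**Lemma A.1.** *There are $\eta,C>0$, depending only on $(k,d,A)$, with the following property. Suppose that $(g,\Lambda)$ solves (2.2) on a neighborhood of $[-\bar r,\bar r]$, and that $\mathcal E(\bar r)+\sup_{\rho\le s\le\bar r}m(s)\le\eta$. Then, for $\rho\le r\le\bar r$,*
$$\mathcal E(r)\le C\Big\{\mathcal E(\bar r)+\sup_{r\le s\le \bar r}m(s)\Big\},\qquad \sup_{|t|\le r/2}\big(|g-f|^2+|\Lambda|\big)\le Cr^{2k}.$$

*Proof.* We first find $\eta_0,C_0>0$ such that
$$\mathcal E(r)\le\eta_0\quad\Longrightarrow\quad \mathcal E(r/2)\le\tfrac12\mathcal E(r)+C_0m(r). \tag{A.1}$$
The substitutions $(g,f)\mapsto r^{-k}(g,f)(r\,\cdot)$ and $(\Lambda,N)\mapsto r^{-2k}(\Lambda,N)(r\,\cdot)$ preserve the assumptions, so take $r=1$. Write $\mathcal E=\mathcal E(1)$, $m=m(1)$, $e=g-f$ and $U=\Lambda-N-m\mathbf 1$. Let $\chi\ge0$ be smooth, supported in $(-1,1)$, and equal to one on $[-\frac12,\frac12]$.

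The entries of $N+m\mathbf 1$ lie in $[0,2m]$, and $\Lambda_j=0$ holds $\mu_j$-almost everywhere. Hence $\int\chi U^\top d\mu\le0$. Since $e^{(k)}=\mu-f^{(k)}dt$ and $\Lambda\ge0$,
$$\int\chi U^\top e^{(k)}(dt)\le-\int\chi U^\top f^{(k)}dt\le-A^{-1}\int\chi|\Lambda|\,dt+Cm.$$
On the other hand, $U^{(k)}=(-1)^kSe$, so integration by parts gives
$$\int\chi U^\top e^{(k)}(dt)=\int\chi\,e^\top Se\,dt+(-1)^k\sum_{i<k}\binom ki\int\chi^{(k-i)}U^{(i)\top}e\,dt. \tag{A.2}$$
Combining the two displays, with norms taken on $(-1,1)$,
$$\mathcal E(1/2)\lesssim m+\|U\|_{H^{k-1}}\mathcal E^{1/2}.$$
For every $\theta>0$, Ehrling's interpolation inequality gives
$$\|U\|_{H^{k-1}}\le\theta\|U^{(k)}\|_2+C_\theta\|U\|_1\lesssim\theta\,\mathcal E^{1/2}+C_\theta(\mathcal E+m).$$
Thus $\mathcal E(1/2)\lesssim m+\theta\mathcal E+C_\theta(\mathcal E+m)\mathcal E^{1/2}$. Choosing first $\theta$ and then $\eta_0$ small proves (A.1).

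Take $\eta=\eta_0/(1+2C_0)$ and iterate (A.1) along the radii $2^{-i}\bar r$. The energy stays below $\eta_0$ at each step. This proves the first bound at these radii, and intermediate radii cost a factor of at most $2^{2k+1}$.

For the second bound, again take $r=1$. Each $e_j+At^k/k!$ is $k$-convex with bounded $L^2$ norm, so (F2) bounds $e$ on $[-\frac12,\frac12]$. The bounds on $\|U\|_1$ and $\|U^{(k)}\|_2$ control $\sup|U|$, and hence $\sup|\Lambda|$. ∎

## B. The limit process

Here $S$, $f$ and $N$ are as in Proposition 2.2.1. Call a solution on $\mathbb R$ *admissible* if $\mathcal E(r)\to0$.

**Lemma B.1.** *For almost every path of $W$ there is at most one admissible solution. For that solution, $|g-f|+|\Lambda|$ grows at most like a power of $\log(2+|t|)$.*

*Proof.* By Borel–Cantelli on unit intervals, almost surely there is $K<\infty$ such that
$$|W(t+s)-W(t)|\le K\log(2+|t|)(1+|s|)^{3/2}\quad\text{for all }s,t.$$
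Recenter the system at $t$ and subtract from $N$ its Taylor polynomial of degree $k-1$. Then $m(r)\lesssim K\log(2+|t|)\,r^{-1/2}$ for $r\ge1$. Admissibility does not depend on the center. Lemma A.1, with $\rho$ a large multiple of $\log^2(2+|t|)$ and $\bar r$ sufficiently large, gives the growth bound.

Given two admissible solutions, let $v=g-\tilde g$ and $U=\Lambda-\tilde\Lambda$. Both $U$ and $U^{(k)}=(-1)^kSv$ have polylogarithmic growth, and hence so do the intermediate derivatives. For $\chi_r=\chi(\cdot/r)$,
$$\int\chi_rU^\top v^{(k)}(dt)=-\int\chi_r\Lambda^\top d\tilde\mu-\int\chi_r\tilde\Lambda^\top d\mu\le0.$$
Put $F(r)=\int_{-r}^r|v|^2$. Identity (A.2) and the Cauchy–Schwarz inequality give, for some $c$ and all large $r$,
$$F(r/2)\lesssim r^{-1/2}(\log r)^cF(r)^{1/2}.$$
Up to logarithmic factors, $F(r)=O(r)$. One application of the inequality improves this to $O(1)$, and a second to $O(r^{-1/2})$. Since $F$ is nondecreasing, $v=0$.

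Now $U$ is a polynomial of polylogarithmic growth, so it is constant. If $U_j>0$, then $\Lambda_j>0$ everywhere and $\mu_j=0$. This makes $g_j$ a polynomial of degree below $k$, contradicting the growth bound on $g_j-f_j$. The case $U_j<0$ is symmetric. ∎

**Lemma B.2.** *Suppose that, with probability tending to one, $(g_n,\Lambda_n)$ solves (2.2) on a neighborhood of $[-\bar r_n,\bar r_n]$, where $\bar r_n\to\infty$. Let the data $(S_n,f_n,N_n)$ be as in Section A, with $A$ fixed. Assume that:*

1. *$\mathcal E_n(\bar r_n)=o_P(1)$;*
2. *$\lim_{\rho\to\infty}\limsup_nP\{\sup_{\rho\le r\le\bar r_n}m_n(r)>\epsilon\}=0$ for every $\epsilon>0$;*
3. *$(S_n,f_n,N_n)$ converges in law to $(S,f,N)$ in the topology of locally uniform convergence.*

*Then an admissible solution exists almost surely and is a measurable function of $N$. Moreover, $(N_n,g_n)$ converges in law to $(N,g)$, with $g_n$ viewed in $L^2_{\rm loc}$.*

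*Proof.* By Lemma A.1, $g_n$ and $\Lambda_n$ are bounded in probability on compact sets, and condition 2 also holds with $\mathcal E_n$ in place of $m_n$. By (F2) and the Arzelà–Ascoli theorem, $g_n$ is tight in $L^2_{\rm loc}$ and $\Lambda_n-N_n$ is tight in $C(\mathbb R)$.

Pass to a jointly convergent subsequence and an almost sure representation. Then $\Lambda_n$ converges locally uniformly to a continuous $\Lambda\ge0$, and $\mu_n\to\mu$ vaguely. All relations in (2.2) therefore pass to the limit. The bound on $\mathcal E_n$ gives $\sup_{r\ge\rho}\mathcal E(r)\to0$ in probability as $\rho\to\infty$, and hence almost surely by monotonicity.

The limit is thus admissible. By Lemma B.1, its conditional law given $N$ is a point mass that does not depend on the subsequence. ∎

*Proof of Proposition 2.2.1.* Existence and measurability follow from Lemma B.2 once a sequence satisfying its hypotheses is available. Step 6 of Section C supplies one without using this proposition.

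Shifting time changes $f$ by a polynomial of degree below $k$. Up to such a polynomial, it also preserves the law of $N$. Uniqueness therefore gives stationarity. Next, $((-1)^kg(-\,\cdot),\Lambda(-\,\cdot))$ solves (2.2) with noise $N(-\,\cdot)$, which has the law of $N$. By stationarity, $g^{(k-1)}$ is almost surely continuous at zero. This gives the symmetry for odd $k$.

To exclude atoms, fix $c$ and let $Z=\{t:g_j(t)-f_j(t)=c\}$. The derivative of a function vanishes almost everywhere on any of its level sets, wherever it exists. Applying this $k$ times shows that the absolutely continuous part of $\mu_j$ has density $a_j>0$ almost everywhere on $Z$. Hence $\Lambda_j=0$, and then $\Lambda_j^{(k-1)}=0$, almost everywhere on $Z$. By (2.2), $W_j$ agrees with a locally Lipschitz function almost everywhere on $Z$.

Consequently, for almost every $t\in Z$, the proportion of $s\in(0,r)$ with $|W_j(t+s)-W_j(t)|\le s^{3/4}$ tends to one as $r\downarrow0$. For fixed $t$, however, the expectation of this proportion tends to zero. By Fatou's lemma and Fubini's theorem, $Z$ is almost surely a null set. Stationarity gives $P\{g_j(0)=c\}=\mathrm E|Z\cap[0,1]|=0$. ∎

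## C. Proof of Theorem 2.2.2

Put $e=\hat\beta-\beta$ and $r_k=n^{-1/(2k+1)}$. Define the measures
$$Z_n=\frac1n\sum_{i,\ell}\frac{X_{i\ell}\varepsilon_{i\ell}}{L_i}\,\delta_{T_{i\ell}},\qquad M_n=\frac1n\sum_{i,\ell}\frac{X_{i\ell}X_{i\ell}^\top}{L_i}\,\delta_{T_{i\ell}},\qquad \Delta_n=M_n-\pi\Sigma\,dt.$$
The residual measure is
$$R=Z_n-M_ne=Z_n-\Delta_ne-\pi\Sigma e\,dt. \tag{C.1}$$
Let $\nu(I)=\sup_{I'\subset I}\{|Z_n(I')|+|\Delta_n(I')|\}$. We write $\tilde O_P(b_n)$ for a quantity that is $O_P(n^\epsilon b_n)$ for every $\epsilon>0$.

**Lemma C.1.** *The following hold under (C1) and (C2).*

- *(a) $\nu(I)=\tilde O_P(\sqrt{|I|/n})$, uniformly over intervals with $|I|\ge1/n$.*
- *(b) For every $\epsilon>0$, $\sup_{r>0}\{\nu([t_0-r,t_0+r])-\epsilon r^{k+1}\}=O_P(r_k^{k+1})$.*
- *(c) The processes $u\mapsto r_k^{-k-1}\int_{t_0}^{t_0+r_ku}dZ_n$ converge jointly in law, locally uniformly, to Brownian motions with covariance $\pi(t_0)\Gamma(t_0)$. The limits are independent for distinct pairs $(k,t_0)$.*

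*Proof.* For $q\ge2$ and $|I|\ge1/n$, we have
$$\mathrm E\,\nu(I)^q\lesssim(|I|/n)^{q/2}. \tag{C.2}$$
For $Z_n$, fix the visit index, condition on the design, and order the times. The summands are then independent and centered. The Doob and Marcinkiewicz–Zygmund inequalities bound the $q$th moment by $Cn^{-q}$ times the $(q/2)$th moment of a binomial count with mean $O(n|I|)$. For $\Delta_n$, symmetrize over subjects and argue in the same way.

Part (a) follows by a union bound over dyadic intervals, with $q$ large. Part (b) follows from Markov's inequality at the radii $2^ir_k$, since $\sqrt{r_k/n}=r_k^{k+1}$.

In (c), tightness follows from (C.2). Lyapunov's condition holds because the fourth moments of the subjects' contributions sum to $O(1/(nr_k))$. For windows of widths $r\le r'$, distinct visits contribute $O(\sqrt{rr'})$ to the normalized covariance. A single visit contributes $O(\sqrt{r/r'})$, and nothing if the windows are disjoint. For the same pair $(k,t_0)$, its contribution converges to the stated Brownian covariance. ∎

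Fix a small closed interval $V$ with $t_0$ in its interior. On a neighborhood of $V$, the orders are constant and the derivatives in (C3) are bounded away from zero. We shrink $V$ finitely many times without changing notation. Statements below hold with probability tending to one.

**Step 1: Consistency.** Every feasible function has uniformly bounded $BV$ norm on each cell $c$. By (F1) and Lemma C.1(a),
$$\Big|\int e^\top dZ_n\Big|+\Big|\int e^\top(d\Delta_n)e\Big|+\sup_I|(\Delta_ne)(I)|\lesssim\sum_c\nu(c)=\tilde O_P(n^{-1/4}).$$
Some feasible function lies within $O(h)$ of $\beta$ uniformly. Comparing it with $\hat\beta$ in (2.1) gives $\|e\|_2=o_P(1)$. Hence $\sup_I|R(I)|=o_P(1)$ and, by (F2),
$$\sup_V|e_j^{(i)}|=o_P(1)\qquad(0\le i<k_j). \tag{C.3}$$

On a cell $c\subset V$, hold $\hat\beta_{(>0)}$ fixed and minimize over the order-zero coefficients without the bound $B$. The Gram matrix has eigenvalues of order $h$. The unique minimizer therefore differs from $\beta_{(0)}$ by
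$$O\big(\nu(c)/h+h+\sup_V|e_{(>0)}|\big)=o_P(1),$$
uniformly in $c$. It is feasible, so it equals $\hat\beta_{(0)}$ on $c$. Thus the bound $B$ is inactive on $V$, and
$$R_{(0)}(c)=0\qquad\text{for every cell }c\subset V. \tag{C.4}$$

**Step 2: Multipliers.** Let $k_j=k\ge1$, and let $\mu$ be the restriction of $\hat\beta_j^{(k)}$ to $V$. Take any nonnegative measure $\mu'$ on $V$ with the same moments of orders $0,\dots,k-1$. With the convention $(t-s)_+^0=1\{t\ge s\}$, define
$$\phi(t)=\int\frac{(t-s)_+^{k-1}}{(k-1)!}\,(\mu'-\mu)(ds),\qquad \lambda(s)=-\int_V\frac{(t-s)_+^{k-1}}{(k-1)!}\,R_j(dt).$$
The function $\phi$ vanishes outside $V$, and $\hat\beta_j+x\phi$ is feasible for small $x>0$. Optimality gives $\int\phi\,dR_j\le0$, that is, $\int\lambda\,d\mu'\ge\int\lambda\,d\mu$.

The infimum of $\int\lambda\,d\mu'$, as a function of the moment vector, is finite, convex and positively homogeneous on the moment cone. By (C.3), $\mu$ charges each of $k$ fixed, separated sub-intervals of $V$. The moment vectors of these $k$ pieces are linearly independent, by the Vandermonde determinant. So the moment vector of $\mu$ lies in the interior of the cone.

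A subgradient at that point defines a polynomial $q$ of degree below $k$ with $\lambda\ge q$ on $V$ and $\int(\lambda-q)\,d\mu=0$. Thus $\Lambda_j=\lambda-q$ satisfies, inside $V$,
$$\Lambda_j\ge0,\qquad\int\Lambda_j\,d\mu=0,\qquad\Lambda_j^{(k)}=(-1)^{k+1}R_j. \tag{C.5}$$
By Step 1, $\sup_V|\lambda|=o_P(1)$. Also, $\Lambda_j$ has a zero in each of the $k$ sub-intervals. Lagrange interpolation of $q$ at these zeros gives $\sup_V|\Lambda_j|=o_P(1)$.

**Step 3: Unconstrained coefficients.** Let $\zeta=\Sigma_{(0),(0)}^{-1}(\Sigma e)_{(0)}$, padded with zeros to length $p$, and let $\bar e=e-\zeta$. Then $\bar e$ is a $C^1$ matrix function times $e_{(>0)}$. Its $BV(V)$ norm is bounded. By (C.3) and the shape constraints, its $BV$ norm on intervals of length $o(1)$ is $o_P(1)$.

On a cell, $\mathrm{TV}_c(\zeta)\lesssim h+\mathrm{TV}_c(e_{(>0)})$. Equations (C.1) and (C.4) give $|\int_c\pi\Sigma_{(0),(0)}\zeta_{(0)}\,dt|\lesssim\nu(c)$. Therefore
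$$\|\zeta\|_{BV(c)}\lesssim\tilde O_P(n^{-1/4})+\mathrm{TV}_c(e_{(>0)}).$$
Apply (F1) on each cell meeting an interval $I\subset V$, and sum. Since $\max_c\nu(c)=\tilde O_P(n^{-3/4})$,
$$|(\Delta_n\zeta)(I)|=\tilde O_P\big(|I|n^{-1/2}+n^{-3/4}\big). \tag{C.6}$$
Only two incomplete cells contribute to $R_{(0)}(I)$, so (C.1) also gives
$$|R_{(0)}(I)|\lesssim\tilde O_P(n^{-3/4})+h\max_c\mathrm{TV}_c(e_{(>0)}). \tag{C.7}$$
Both bounds are uniform in $I$.

**Step 4: Separating the orders.** The columns of $\pi H_k\Sigma$ of order below $k$ vanish, and those of order $k$ form $S_k$. Let $Q_k$ consist of the remaining columns. Multiplying (C.1) by $H_k$ gives
$$R_{(k)}=\Xi_k-S_k(\hat\beta_{(k)}-f_k)\,dt,$$
where
$$\Xi_k=H_k(Z_n-\Delta_n\bar e)-H_k\Delta_n\zeta+D_kR_{(<k)},\qquad f_k=\beta_{(k)}-S_k^{-1}Q_ke_{(>k)}.$$
By (C.5), $(\hat\beta_{(k)},\Lambda_{(k)})$ solves (2.2) with data $(S_k,f_k,N_k)$. Here $N_k$ is $(-1)^{k+1}$ times any $k$-fold primitive of $\Xi_k$, taken left-continuous if $k=1$.

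By (C.3), the first $k$ derivatives of $e_{(>k)}$ are uniformly $o_P(1)$. Hence $f_k^{(k)}=\beta_{(k)}^{(k)}+o_P(1)$, and the assumptions of Section A hold with a fixed $A$. By Steps 1 and 2, $\mathcal E(\bar r)=o_P(1)$ for a fixed small $\bar r$, uniformly over centers in a smaller $V$.

**Step 5: Uniform bounds.** We first improve (C.7). As it stands, it gives $\sup_I|R_{(0)}(I)|=O_P(n^{-1/2})$. If order one is present, it follows that $\sup_I|\Xi_1(I)|=\tilde O_P(n^{-1/2})$. Lemma A.1, applied at every center with $\rho=n^{-1/4+\epsilon}$, yields
$$\sup_V|\hat\beta_{(1)}-f_1|=\tilde O_P(n^{-1/4}).$$
Since $f_1$ is Lipschitz and $\hat\beta_{(1)}$ is monotone, $\mathrm{TV}_c(e_{(1)})=\tilde O_P(n^{-1/4})$ uniformly over cells in $V$. For higher orders, the variation on a cell is $O_P(h)$. In all cases, therefore,
$$\sup_{I\subset V}|R_{(0)}(I)|=\tilde O_P(n^{-3/4}). \tag{C.8}$$

We now prove by increasing induction on $k$ that
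$$\sup_V|\Lambda_{(k)}|=\tilde O_P(r_k^{2k}),\qquad\sup_V|\hat\beta_{(k)}-f_k|=\tilde O_P(r_k^k). \tag{C.9}$$
Fix a center $t_1$ and write $N_k=N_k'+N_k''$. The part $N_k'$ comes from $H_k(Z_n-\Delta_n\bar e)$, with all primitives based at $t_1$. By (F1) and Lemma C.1(a), for $r\ge r_k$,
$$r^{-2k}\sup_{|t-t_1|\le r}|N_k'|\lesssim r^{-k-1}\nu([t_1-r,t_1+r])=\tilde O_P\big((r_k/r)^{k+1/2}\big). \tag{C.10}$$

For a lower order $1\le l<k$, we have $R_{(l)}=\pm\Lambda_{(l)}^{(l)}$. For a $C^l$ matrix function $D$,
$$D\Lambda^{(l)}=\sum_{i=0}^l(-1)^{l-i}\binom li\big(D^{(l-i)}\Lambda\big)^{(i)}.$$
The contribution of $R_{(l)}$ to $\Xi_k$ thus has a $k$-fold primitive bounded by $C|t-t_1|^{k-l}\sup_V|\Lambda_{(l)}|$. Use this primitive, and base the remaining ones at $t_1$. Then (C.6), (C.8) and the induction hypothesis give
$$r^{-2k}\sup_{|t-t_1|\le r}|N_k''|=\tilde O_P\Big(r^{-k}n^{-1/2}+r^{-k-1}n^{-3/4}+\sum_{1\le l<k}r^{-k-l}r_l^{2l}\Big). \tag{C.11}$$
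Each term decreases in $r$. At $r=r_k$, the first equals $r_k^{1/2}$, the second is at most $n^{-1/12}$, and the $l$th summand equals
$$n^{-(k-l)(2l-1)/\{(2k+1)(2l+1)\}}.$$
So (C.11) is $o_P(1)$, uniformly in $t_1$ and $r_k\le r\le\bar r$. Lemma A.1 with $\rho=n^\epsilon r_k$ now proves (C.9).

Finally, $e_{(k)}=(\hat\beta_{(k)}-f_k)-S_k^{-1}Q_ke_{(>k)}$. Decreasing induction on $k$ gives $\sup_V|e_{(k)}|=\tilde O_P(r_k^k)$, which is the uniform rate in the theorem. Since $k/(2k+1)$ is strictly increasing in $k$, we also obtain
$$\sup_V|f_k-\beta_{(k)}|=o_P(r_k^k). \tag{C.12}$$

**Step 6: Passage to the limit.** Center the system at $t_0$. Subtract the Taylor polynomial of $\beta_{(k)}$ of degree $k-1$ from both $\hat\beta_{(k)}$ and $f_k$, and rescale by $r_k$ as in Lemma A.1. Call the results $g_n$ and $f_n$, and put $\bar r_n=\bar r/r_k$.

Condition 1 of Lemma B.2 was verified in Step 4. Condition 2 follows from the first inequality in (C.10), Lemma C.1(b) and (C.11). For condition 3, $S_k$ is continuous, and (C.12) gives $f_n(u)\to a_{(k)}u^k/k!$ locally uniformly in probability. On windows of length $O(r_k)$, both $\bar e$ and $H_k-H_k(t_0)$ have $BV$ norm $o_P(1)$. By (F1) and (C.11), only $H_k(t_0)Z_n$ contributes to the limiting noise. Lemma C.1(c) gives its convergence, with covariance $\Omega_k$.

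Lemma B.2 therefore applies. Each limit is a fixed measurable function of its own noise, so joint convergence and independence follow from Lemma C.1(c).

This also proves existence in Proposition 2.2.1 for all $(S,\Omega,a)$. Simultaneous diagonalization gives $S=\sum_{i=1}^dv_iv_i^\top$ and $\Omega=\sum_{i=1}^d\sigma_i^2v_iv_i^\top$. Take $L=1$, uniform times, $X$ uniform on $\{\sqrt d\,v_i\}$, normal errors with the corresponding variances $\sigma_i^2$, and $\beta(t)=at^k/k!$.

To finish, stationarity makes zero an almost sure continuity point of $g^{(k-1)}$. By (F2),
$$r_k^{i-k}e_{(k)}^{(i)}(t_0)=g_n^{(i)}(0)\xrightarrow{d}g^{(i)}(0),$$
jointly over $0\le i<k$ and over orders. ∎

## D. Proofs of the remaining results

*Proof of Proposition 2.2.3.* Write $S=S_k(t_0)$. Step 6 applies to both estimators with the same noise. Their rescaled difference converges to $g_j(0)-g^\circ(0)$, where $(g^\circ,\Lambda^\circ)$ is the admissible scalar solution with data $(S_{jj},f_j,N_j)$. Let $v^\top$ be row $j$ of $S$ with its diagonal entry replaced by zero.

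If $v=0$, then $(g_j,\Lambda_j)$ solves the scalar system, so $g_j=g^\circ$ by Lemma B.1.

Conversely, suppose that $g_j(0)=g^\circ(0)$ almost surely. Joint stationarity gives $g_j=g^\circ$, and therefore
$$(\Lambda_j-\Lambda^\circ)^{(k)}=(-1)^kv^\top(g-f)=v^\top S^{-1}(\Lambda-N)^{(k)}.$$
By Lemma B.1, $v^\top S^{-1}N$ is a polynomial of degree below $k$ plus a function of polylogarithmic growth. Its $k$th difference at zero with step $r$ thus grows at most polylogarithmically. If $v\ne0$, that difference is centered normal with variance $cr^{2k-1}$ for some $c>0$, a contradiction. ∎

*Proof of Theorem 2.3.1.* Let $\|\cdot\|_n$ be the weighted empirical norm in (2.1).

Suppose (C4) holds. Write $b=\hat\beta$ and $s=\|X^\top b\|_n$. The fit is a projection onto a cone, so $s\le\|Y\|_n=O_P(1)$. By repeated use of (C4), we can relabel the coordinates so that, for some $c>0$, each event
$$E_j=\{|X_j|\ge c\text{ and the nonzero entries of }(X_j,\dots,X_p)\text{ have one sign}\}$$
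has positive probability.

Fix $\delta\in(0,\frac12)$ and put $\tau_j=1-j\delta/p$. With probability tending to one, a fixed positive fraction of subjects satisfy $E_j$ and have their first visit $T$ in $(\tau_j,\tau_{j-1})$. One of them has $|X^\top b(T)|\lesssim s$. Let $b^+$ and $b^-$ denote positive and negative parts. The sign condition and monotonicity give
$$b_j^+(\tau_j)\le b_j^+(T)\lesssim s+|b^-(1-\delta)|+\sum_{l<j}b_l^+(\tau_l).$$
Induction on $j$ yields $|b^+(1-\delta)|\lesssim s+|b^-(1-\delta)|$. The same argument at the left end gives $|b^-(\delta)|\lesssim s+|b^+(\delta)|$. By monotonicity, on $I=[\delta,1-\delta]$,
$$\sup_I|b|\lesssim s+\inf_I|b|.$$
Also, by (F1) and (C.2),
$$s^2\ge\int_Ib^\top(dM_n)b\ge c'\inf_I|b|^2-o_P(1)\sup_I|b|^2.$$
Together, these inequalities give $\sup_I|b|=O_P(1)$.

Now use the basic inequality $\|X^\top e\|_n^2\le2\int e^\top dZ_n$. The integral over $I$ is $o_P(1)$ by (F1). The remainder is at most $\|X^\top e\|_n\|\varepsilon1\{T\notin I\}\|_n$, and $\mathrm E\|\varepsilon1\{T\notin I\}\|_n^2\lesssim\delta$. Since $\delta$ is arbitrary, $\|X^\top e\|_n=o_P(1)$. Another use of (F1) gives $\int_I|e|^2=o_P(1)$. The conclusions of Step 1 of Section C therefore hold on $V$. The later steps are local, so part 1 follows.

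Suppose instead that (C4) fails for $P$. Almost surely, every nonzero $X_{i,P}$ has entries of both signs, so $u\mapsto X_{i,P}^\top u$ maps $[0,\infty)^P$ onto $\mathbb R$. The visit times are almost surely distinct. Given a feasible $b$, go through the times in increasing order. At each time with $X_{i,P}\ne0$, add to $b_P$ a nonnegative jump that makes the current residual zero. This preserves monotonicity, the earlier residuals, and the residuals of subjects with $X_{i,P}=0$. Every minimizer must therefore have zero residuals whenever $X_{i,P}\neq0$.

At those observations, $X_i^\top e(T_{i\ell})=\varepsilon_{i\ell}$. The matrix $\Gamma$ is positive definite near $t_0$. Hence, for any neighborhood of $t_0$, there is $c>0$ such that, with probability tending to one, the neighborhood contains such an observation with $|\varepsilon_{i\ell}|>c$. Since $X$ is bounded, uniform consistency fails. ∎

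*Proof of Corollary 2.4.1.* The $M$ estimates are independent. By Theorem 2.2.2 and Proposition 2.2.1, each exceeds $\beta_j(t_0)$ with probability tending to $\frac12$, and falls below it with the same limiting probability. The interval misses only if all estimates lie on one side, which has limiting probability $2^{1-M}$. The bound on the length follows from Theorem 2.2.2. ∎

## References

[1] S. N. Antontsev, J. I. Díaz, and S. Shmarev. *Energy Methods for Free Boundary Problems*. Birkhäuser, 2002.

[2] F. Balabdaoui and J. A. Wellner. Estimation of a $k$-monotone density: limit distribution theory and the spline connection. *Ann. Statist.*, 35, 2007.

[3] H. D. Brunk. Estimation of isotonic regression. In *Nonparametric Techniques in Statistical Inference*. Cambridge University Press, 1970.

[4] R. Ghosal, S. Ghosh, J. Urbanek, J. A. Schrack, and V. Zipunnikov. Shape-constrained estimation in functional regression with Bernstein polynomials. *Comput. Statist. Data Anal.*, 178, 2023.

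[5] P. Groeneboom, G. Jongbloed, and J. A. Wellner. A canonical process for estimation of convex functions: the "invelope" of integrated Brownian motion $+t^4$. *Ann. Statist.*, 29, 2001.

[6] P. Groeneboom, G. Jongbloed, and J. A. Wellner. Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.*, 29, 2001.

[7] P. Groeneboom, M. H. Maathuis, and J. A. Wellner. Current status data with competing risks: limiting distribution of the MLE. *Ann. Statist.*, 36, 2008.

[8] K. Han, Y. Park, and S.-Y. Kim. Statistical inference for partially shape-constrained function-on-scalar linear regression models. arXiv:2407.00859, 2024.

[9] T. Hastie and R. Tibshirani. Varying-coefficient models. *J. R. Stat. Soc. B*, 55, 1993.

[10] A. K. Kuchibhotla, S. Balakrishnan, and L. Wasserman. The HulC: confidence regions from convex hulls. *J. R. Stat. Soc. B*, 86, 2024.

[11] T. Luo and W. Wu. Simultaneous inference for monotone and smoothly time-varying functions under complex temporal dynamics. arXiv:2310.02177, 2023.

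[12] E. Mammen and K. Yu. Additive isotone regression. *IMS Lecture Notes Monogr. Ser.*, 55, 2007.

[13] D. N. Politis and J. P. Romano. Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.*, 22, 1994.

[14] H. Ren. Statistical inference for additive monotone models under the fixed lattice design. arXiv:2609.08448, 2026.

[15] S. Sasabuchi, M. Inutsuka, and D. D. S. Kulatunga. A multivariate version of isotonic regression. *Biometrika*, 70, 1983.

[16] F. T. Wright. The asymptotic behavior of monotone regression estimates. *Ann. Statist.*, 9, 1981.
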